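# Minimax Regret for Stochastic Bandit PCA and Bilinear Bandits: Rank-Dependent Bounds and Near-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic bandit PCA, a learner repeatedly plays a unit vector $x\in\mathbb R^d$ and receives $x^\top Mx$ plus noise, where $M$ is an unknown matrix of rank at most $r$. Without an eigengap, the known $\sqrt T$ bounds on the minimax regret range from $d\sqrt T$ to $d^{3/2}\sqrt T$. We determine this regret, up to logarithmic factors, for every dimension, rank and horizon. For long horizons it is $d\sqrt T+d^{3/4}\sqrt{rT}$. Thus rank is free up to $\sqrt d$, and the full-rank rate is $d^{5/4}\sqrt T$. The same rates hold for bilinear bandits on unit spheres. The lower bound extends the energy allocation method of Yu, Wang, Huang, Lei and Lee to energy that must be delivered to a hidden subspace. The upper bound is attained in polynomial time by learning a coarse preconditioner and then running an averaged noisy power iteration.

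## 1 Introduction

Maximizing an unknown quadratic form over the sphere is a basic non-concave bandit problem. It is the bandit version of principal component analysis [1], and it contains bandit phase retrieval as its rank-one case [2]. Its asymmetric version is the bilinear bandit [3].

For rank one, the minimax regret is $\tilde\Theta(d\sqrt T)$ [2]. Huang et al. [4] obtained $\tilde O(\kappa^{3/2}d\sqrt T)$ for higher rank, where $\kappa$ is the inverse relative eigengap, but their gap-free bounds grow at least as fast as $T^{2/3}$. Linearization gives $\tilde O(d^{3/2}\sqrt{rT})$ [3, 5], which Jang et al. [6] improved to $\tilde O(d^{3/2}\sqrt T)$. To our knowledge, no lower bound above $d\sqrt T$ was known for these stochastic problems on the sphere. This leaves two questions.

- What is the minimax regret when no eigengap is assumed, and how does it depend on the rank?
- Can an efficient algorithm attain it without knowing the eigenvalues?

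We answer both up to logarithmic factors. The minimax regret is
$$\Psi(T;d,r)\triangleq\min\Big\{T,\ d\sqrt T+\min\big\{(dr)^{1/3}T^{2/3},\ d^{3/4}\sqrt{rT}\big\}\Big\},$$
and it is attained by a polynomial-time algorithm that knows only $T$, $d$ and $r$. A part of this algorithm also finds an $\epsilon$-optimal vector with $\tilde O(d^2/\epsilon^2)$ queries at every rank.

Our starting point is the work of Yu et al. [7] on the simple regret of convex quadratics. They track the *energy*, or sum of squared query coordinates, spent along each eigendirection of the Hessian, and convert it into estimation error through a Bayesian uncertainty principle. In their lower bound the learner may know the eigenbasis, and the energy budget is $T$. We hide the eigenbasis and charge regret for all energy that misses the leading subspace. An uncertainty principle on the orthogonal group then shows how much energy must miss.

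**Related works and borrowed ideas.** Kotłowski and Neu [1] study adversarial bandit PCA without additive noise, which is a different model. The uncertainty principle of [7] is a form of the van Trees inequality [8]. Bounding Fisher information by regret is familiar from pricing and adaptive control [9, 10]. Our hard instances make the learner locate a subspace before it can search cheaply. We recall a similar mechanism, also with exponent $5/4$, in Rajaraman's lower bound for general convex bandits [11]; no proof here depends on that work. Our search routine combines the noisy power method [12, 4], the detection of curvature by escape from a ball [13], and iterate averaging [14].

## 2 Problem Formulation and Main Results

Let $d\ge2$, $1\le r\le d$ and $T\ge2$. The unknown matrix $M\in\mathbb R^{d\times d}$ has rank at most $r$ and operator norm $\|M\|\le1$.

In the *quadratic* problem, $M$ is symmetric with largest eigenvalue $\lambda_1$. In round $t$, the learner adaptively chooses a unit vector $x_t$ and observes $y_t=x_t^\top Mx_t+w_t$. Its regret is $\sum_{t\le T}x_t^\top Ax_t$, where
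$$A\triangleq\lambda_1I-M.$$
We write $A_\eta\triangleq A+\eta I$. The eigenvalues $\Delta_i\in[0,2]$ of $A$ are the eigengaps. Bandit PCA is the case where $M$ is positive semidefinite (PSD).

In the *bilinear* problem, $M$ need not be symmetric. The learner chooses two unit vectors and observes $y_t=x_t^\top Mx_t'+w_t$. Its regret is $\sum_{t\le T}(\|M\|-x_t^\top Mx_t')$.

A random vector $X$ is *$s$-subgaussian* if $\mathbb Ee^{\langle u,X\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$. We assume that $w_t$ is $1$-subgaussian given the past and the current action. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

Our first result is the lower bound, proved in Section 3.

**Theorem 2.1.** *Let the noises be i.i.d. standard Gaussian. In either problem, every algorithm has expected regret $\Omega\big(\Psi(T;d,r)/\log^{1/4}d\big)$ on some PSD matrix $M$ with $\|M\|\le1$ and rank at most $r$.*

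The matching upper bound is proved in Section 4.

**Theorem 2.2.** *In either problem, there is a polynomial-time algorithm, depending only on $(T,d,r)$, whose expected regret is $O\big(\Psi(T;d,r)\log^{3/2}T\big)$ for every admissible $M$.*

For $r\le\sqrt d$, we have $\Psi\asymp\min\{T,d\sqrt T\}$, as for rank one. For $r>\sqrt d$, there are four regimes.

| Horizon | Order of $\Psi$ |
|---|---|
| $T\le d^2$ | $T$ |
| $d^2\le T\le d^4/r^2$ | $d\sqrt T$ |
| $d^4/r^2\le T\le d^{5/2}r$ | $(dr)^{1/3}T^{2/3}$ |
| $T\ge d^{5/2}r$ | $d^{3/4}\sqrt{rT}$ |

Finally, Appendix D gives a spectrum-dependent bound on the sample complexity.

**Theorem 2.3.** *Consider the quadratic problem with $\epsilon,\delta\in(0,1)$. Given a number $\Gamma$ with $\operatorname{Tr}(A_\epsilon^{-1})\le\Gamma\le d/\epsilon$, one can find a unit vector with $x^\top Ax\le\epsilon$, with probability at least $1-\delta$, using $O\big(\frac{d\Gamma}{\epsilon}\log^3\frac d{\epsilon\delta}\big)$ queries.*

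The choice $\Gamma=d/\epsilon$ is always valid. It gives $\tilde O(d^2/\epsilon^2)$ queries, which matches the rank-one lower bound of [2].

## 3 Proof of Theorem 2.1

For PSD matrices, a quadratic algorithm is a bilinear algorithm with $x_t'=x_t$, and the two regrets coincide. It therefore suffices to treat the bilinear problem. We bound Bayes regrets, so we may assume that the algorithm is deterministic. We first introduce the energy inequality and use it to recover the known rank-one bound. We then add a second scale to obtain the dependence on $r$.

### 3.1 Proof of the Rank-One Lower Bound

Let $1\le k\le d/2$, let $\Lambda$ be a symmetric $k\times k$ matrix, and let $U$ be a uniformly random $d\times d$ orthogonal matrix. Set
$$M=U\operatorname{diag}(\Lambda,0)U^\top.$$
Write $U^\top x_t=(a_t,b_t)$ and $U^\top x_t'=(a_t',b_t')$, with $a_t,a_t'\in\mathbb R^k$. The mean reward is $a_t^\top\Lambda a_t'$. Define the *energy matrix*
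$$\begin{pmatrix}S&C\\C^\top&W\end{pmatrix}\triangleq U^\top\sum_{t=1}^T\big(x_tx_t^\top+x_t'x_t'^\top\big)U.$$
The eigenvalues of $S$ form the energy spectrum inside the hidden subspace, while $\operatorname{Tr}W$ is the energy that misses it. Since $2\langle a_t,a_t'\rangle\le\|a_t\|^2+\|a_t'\|^2$,
$$\sum_t\big(1-\langle a_t,a_t'\rangle\big)\ge\tfrac12\operatorname{Tr}W.\tag{1}$$
We also define
$$Y\triangleq\sum_t w_t\big(a_t'b_t^\top+a_tb_t'^\top\big).$$
The next inequality plays the role of the uncertainty principle in [7]. It is proved in Appendix A.

**Proposition 3.1 (Energy Inequality).** *Fix $\Lambda\succ0$. Let $H=I$, or let $H=(S+sI)^{-1}$ for a constant $s>0$. Then*
$$(d-k)\,\mathbb E\operatorname{Tr}(\Lambda^{-1}HS)\le\mathbb E\big[\operatorname{Tr}(\Lambda^{-1}H)\operatorname{Tr}W\big]+\mathbb E\operatorname{Tr}(C^\top HY).$$

Take $k=1$ and $\Lambda=H=1$, and put $\bar W=\mathbb E\operatorname{Tr}W$. Here $S=2T-\operatorname{Tr}W$ and $\|C\|_F^2\le2T\operatorname{Tr}W$. Orthogonality of martingale increments gives $\mathbb E\|Y\|_F^2\le2\bar W$. By Proposition 3.1 and the Cauchy–Schwarz inequality,
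$$(d-1)(2T-\bar W)\le\bar W+2\sqrt T\,\bar W.$$
By (1), the Bayes regret is therefore at least
$$\frac{\bar W}2\ge\frac{(d-1)T}{d+2\sqrt T}\ge\frac16\min\{T,d\sqrt T\}.\tag{2}$$
This proves the theorem when $r=1$ or $d\le3$.

### 3.2 Proof of the Lower Bound with Tight Rank Dependence

Now let $k=\min\{r,\lfloor d/2\rfloor\}\ge2$, and note that $k\ge r/3$. Draw $\theta\sim\mathcal N(0,I_k/k)$ independently of $U$, and set
$$\Lambda=\lambda I+\tfrac\epsilon2\big(e_1\theta^\top+\theta e_1^\top\big).$$
The parameters $0<\epsilon<\lambda\le1/2$ are chosen below.

The idea is as follows. Learning $\theta$ requires energy $k/\epsilon^2$ in a constant fraction of the hidden directions. Delivering it blindly wastes about $dk/\epsilon^2$ units of energy, while first locating the subspace wastes about $d^2k/\lambda^2$. Each wasted unit costs regret of order $\lambda$, and the two options balance at $\lambda\approx\epsilon\sqrt d$.

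To make this precise, define
$$s=\frac k{\epsilon^2},\qquad H=(S+sI)^{-1},\qquad\rho=\frac1k\,\mathbb E\operatorname{Tr}(HS)\in[0,1],\qquad\bar W=\mathbb E\operatorname{Tr}W.$$
The quantity $\rho$ is a smoothed fraction of the hidden directions that receive energy $s$.

**The energy requirement.** The mean reward equals $\lambda\langle a_t,a_t'\rangle+\epsilon\langle\theta,\phi_t\rangle$, where
$$\phi_t=\tfrac12(a_{t,1}a_t'+a_{t,1}'a_t).$$
We have $\|\phi_t\|\le1$ and $\sum_t\phi_t\phi_t^\top\preceq S$. Given $U$ and the full history, $\theta$ is Gaussian with some mean $\hat\theta$ and covariance
$$\Big(kI+\epsilon^2\sum_t\phi_t\phi_t^\top\Big)^{-1}\succeq\frac skH=\frac{I-HS}k.$$
Since $\mathbb E\|\theta\|^2=1$, it follows that $\mathbb E\|\hat\theta\|^2\le\rho$. Hence $\mathbb E\langle\theta,\phi_t\rangle=\mathbb E\langle\hat\theta,\phi_t\rangle\le\sqrt\rho$.

Next, $\lambda_{\max}(\Lambda)=\lambda+\frac\epsilon2(\theta_1+\|\theta\|)$. Its expectation is at least $\lambda+\epsilon/3$, because $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt k=\sqrt{2/\pi}$. Together with (1), this gives
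$$R\triangleq\mathbb E\sum_t\big(\lambda_{\max}(\Lambda)-a_t^\top\Lambda a_t'\big)\ge\frac{\lambda\bar W}2+\epsilon T\Big(\frac13-\sqrt\rho\Big).\tag{3}$$

**The cost of delivering the energy.** Let $\mathcal G$ be the event $\epsilon\|\theta\|\le\lambda/2$. Markov's inequality gives $\mathbb P[\mathcal G^c]\le4\epsilon^2/\lambda^2$. On $\mathcal G$, we have $\frac\lambda2I\preceq\Lambda\preceq\frac{3\lambda}2I$.

The energy matrix is PSD, so taking a Schur complement gives $C^\top HC\preceq W$. A standard self-normalized bound, proved in Appendix B, gives for each fixed $\theta$
$$\mathbb E\big[\operatorname{Tr}(Y^\top HY)\mid\theta\big]\le2k\ell,\qquad\ell\triangleq\log\Big(1+\frac{2T}{ks}\Big).\tag{4}$$
Put $\bar W_\theta=\mathbb E[\operatorname{Tr}W\mid\theta]$. On $\mathcal G$, Proposition 3.1 and Cauchy–Schwarz yield
$$\frac d2\cdot\frac2{3\lambda}\,\mathbb E[\operatorname{Tr}(HS)\mid\theta]\le\frac{2\epsilon^2}\lambda\bar W_\theta+\sqrt{2k\ell\bar W_\theta}.$$
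Averaging over $\theta$ and applying Jensen's inequality, we obtain
$$\rho\le\frac{4\epsilon^2}{\lambda^2}+\frac{6\epsilon^2\bar W}{dk}+6\sqrt{\frac{\lambda^2\ell\bar W}{d^2k}}.\tag{5}$$

**Choice of parameters.** Let $c=10^{-5}$ and $d_0=d/(2\log d)\in[1,d]$. Set
$$\epsilon_1=\min\Big\{1,\ \Big(\frac{dk}T\Big)^{1/3},\ \Big(\frac{dk\sqrt{d_0}}T\Big)^{1/2}\Big\},\qquad\epsilon=c\epsilon_1,\qquad\lambda=\tfrac12\min\{1,\epsilon_1\sqrt{d_0}\}.$$
Then $\ell\le\log(1+d^{3/2})\le d/d_0$, and
$$\frac\epsilon\lambda\le2c,\qquad\frac{\epsilon^3T}{\lambda dk}\le2c^3,\qquad\frac{2\lambda\epsilon\ell T}{d^2k}\le c.$$

If $\lambda\bar W\ge2\epsilon T$, then (3) gives $R\ge\epsilon T/3$. Otherwise, (5) gives
$$\rho\le16c^2+24c^3+6\sqrt c\le\tfrac1{36},$$
and (3) gives $R\ge\epsilon T/6$.

It remains to discard $\mathcal G^c$. On this event, each summand in the definition of $R$ is at most
$$2\|\Lambda\|\le6\epsilon\|\theta\|\le12\epsilon^2\|\theta\|^2/\lambda.$$
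So $\mathcal G^c$ contributes at most $24c\,\epsilon T$ to $R$. On $\mathcal G$, the matrix $M$ is PSD, has rank $k$, and satisfies $\|M\|=\lambda_{\max}(\Lambda)\le1$. Some admissible PSD matrix therefore has expected regret at least $\epsilon T/7$. Taking the larger of this bound and (2) proves Theorem 2.1. ∎

## 4 Proof of Theorem 2.2

The lower bound suggests learning the geometry of $M$ only down to a scale $\eta\approx\epsilon\sqrt d$, and then searching for an $\epsilon$-optimal vector. There are two difficulties. The search must work without an eigengap, and its exploratory queries must be cheap although the geometry is only coarsely known.

We first construct a query primitive and a search routine. Both stages of the algorithm are built from them. Until the end of Section 4.5, we consider the quadratic problem.

### 4.1 Preconditioned Queries

For $0<\eta\le4$, call a symmetric matrix $\hat M$ of rank at most $r$ *$\eta$-accurate* if
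$$-\tfrac14A_\eta\preceq\hat M-M\preceq\tfrac14A_\eta.$$
The zero matrix is $4$-accurate. Given $\hat M$ and $\eta$, define
$$\hat\lambda=\lambda_{\max}(\hat M),\qquad P=(\hat\lambda+\eta)I-\hat M\succeq\eta I,$$
$$\tilde M=P^{-1/2}MP^{-1/2},\qquad\tilde A=P^{-1/2}AP^{-1/2}.$$

**Proposition 4.1.** *If $\hat M$ is $\eta$-accurate, then $|\hat\lambda-\lambda_1|\le\eta/4$ and $\frac12A_\eta\preceq P\preceq\frac32A_\eta$. In particular, $\tilde A\preceq2I$.*

*Proof.* We have $\hat M\preceq(\lambda_1+\eta/4)I-\frac34A$. A top unit eigenvector $v$ of $M$ satisfies $v^\top\hat Mv\ge\lambda_1-\eta/4$. This proves the first claim. The second follows from $P-A_\eta=(\hat\lambda-\lambda_1)I-(\hat M-M)$ and $\eta I\preceq A_\eta$. ∎

For $\|u\|,\|z\|\le1$ and $s>0$, we estimate $u^\top\tilde Mz$ as follows. Let $q_\pm=P^{-1/2}(u\pm z)$. Play $q_\pm/\|q_\pm\|$ for $\lceil\|q_\pm\|^4/s^2\rceil$ rounds, skipping a zero vector, and let $\bar y_\pm$ be the average responses. The estimate is
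$$\tfrac14\big(\|q_+\|^2\bar y_+-\|q_-\|^2\bar y_-\big).$$
Its error is conditionally $s$-subgaussian. Since $\|q_\pm\|^2\le4/\eta$, the regret incurred is at most
$$\sum_\pm\Big(\frac{\|q_\pm\|^2\,q_\pm^\top Aq_\pm}{s^2}+2\Big)\le\frac{8(u^\top\tilde Au+z^\top\tilde Az)}{\eta s^2}+4.\tag{6}$$

Now let $B=\alpha\tilde M+B_0$, where the scalar $\alpha\ne0$ and the symmetric matrix $B_0$ are known. Taking $u=e_1,\dots,e_d$ and $s=\sigma/(100|\alpha|)$ gives an estimate of $Bz$ whose error is conditionally $(\sigma/100)$-subgaussian.

### 4.2 The Escape Routine

Fix an integer $L\ge50$.

**Algorithm 1: $\mathrm{Escape}(B,\gamma,m,\tau)$**

1. Set $\sigma^2=m\gamma/(320\tau L)$, and let $z_t=0$ for $t\le0$.
2. For $t=1,\dots,L\lceil L/\gamma\rceil$:
   - Obtain $Bz_{t-1}+\xi_t$ as in Section 4.1, with $(\sigma/100)$-subgaussian error $\xi_t$.
   - Draw a fresh $g_t\sim\mathcal N(0,\sigma^2I)$, and set $z_t=z_{t-1}+Bz_{t-1}+\xi_t+g_t$.
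   - If $\|z_t\|>1$, return $\bar z_t=\frac1m\sum_{i=0}^{m-1}z_{t-i}$.
3. Return nothing.

Let $\mu_i$ be the eigenvalues of $B$. Let $B_-$ be its negative part, with eigenvalues $\mu_i^-=\max\{-\mu_i,0\}$. We use the convention $1/0=\infty$. The following guarantee is proved in Appendix C.

**Proposition 4.2.** *Let $\gamma>0$, and let $m$ be a positive integer. Suppose that*
$$B\succeq-I,\qquad m\gamma\le1,\qquad(m-1)\lambda_{\max}(B)\le\tfrac14,\qquad\sum_i\min\{m,1/\mu_i^-\}\le\tau,\tag{7}$$
*and that $\tau/\gamma\le e^{L/4}$. With probability at least $1-e^{-L/2}$, the following all hold.*

*(a) Any returned vector $\bar z$ is nonzero and satisfies $\bar z^\top(B+\gamma I)\bar z\ge0$.*

*(b) If $\lambda_{\max}(B)\ge\gamma$, a vector is returned.*

*(c) Every iterate satisfies $z_t^\top B_-z_t\le10L\sigma^2d$.*

We say that a call is *successful* if (a)–(c) hold. A call makes at most $2L^2/\gamma$ steps. By (6), its regret is
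$$O\Big(\frac{L^2}\gamma\Big[\frac{\alpha^2}{\eta\sigma^2}\big(\operatorname{Tr}\tilde A+d\max_t z_t^\top\tilde Az_t\big)+d\Big]\Big).\tag{8}$$
The maximum is over the queried iterates, all of which have norm at most one.

### 4.3 Refinement Stage

The first stage halves $\eta$ by removing the residual of the estimate, one direction at a time.

**Algorithm 2: $\mathrm{Refine}(\hat M,\eta)$**

1. Set $N=P^{-1/2}\hat MP^{-1/2}$ and $\gamma=1/(100\sqrt r)$.
2. For $\varsigma=+1$ and then $\varsigma=-1$:
   - Call $\mathrm{Escape}(B,\gamma,1,d)$ with $B=\varsigma r^{-1/2}(\tilde M-N)-2\gamma I$.
   - If it returns a nonzero $\bar z$, set $u=\bar z/\|\bar z\|$, replace $N$ by $N+\varsigma uu^\top/100$, and restart Step 2.
3. Obtain $N_r$ by keeping the $r$ eigenvalues of $N$ of largest modulus. Return $P^{1/2}N_rP^{1/2}$.

**Proposition 4.3.** *Let $\hat M$ be $\eta$-accurate. Each call to Escape satisfies (7), provided the earlier calls were successful. If all calls are successful, Algorithm 2 returns an $(\eta/2)$-accurate matrix and incurs regret $O(L^3d^2r/\eta)$.*

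*Proof.* Let $E=\tilde M-N$. Initially, $E$ has rank at most $2r$, and Proposition 4.1 gives $\|E\|\le1/2$. Thus $\|E\|_F^2\le r/2$. As long as this bound holds, we have $\|B\|\le1$, so (7) holds with $m=1$ and $\tau=d$.

By (a), every update has $\varsigma u^\top Eu\ge1/100$, so it decreases $\|E\|_F^2$ by at least $10^{-4}$. The bound on $\|E\|_F$ is therefore preserved, and there are $O(r)$ calls.

At termination, (b) applied to both signs gives $\|E\|\le3/100$. Since $\tilde M$ has rank at most $r$, we get $\|N_r-\tilde M\|\le2\|E\|\le1/12$. Hence the output $\hat M'$ satisfies
$$\pm(\hat M'-M)\preceq\tfrac1{12}P\preceq\tfrac18A_\eta\preceq\tfrac14A_{\eta/2}.$$

In (8), we have $|\alpha|=100\gamma$, $\sigma^2=\gamma/(320dL)$ and $\tilde A\preceq2I$. Each call thus costs $O(L^3d^2/\eta+L^2d\sqrt r)=O(L^3d^2/\eta)$. ∎

### 4.4 Bisection Stage

The second stage keeps $P$ fixed and narrows an interval containing $\lambda_1$.

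**Algorithm 3: $\mathrm{Bisect}(\hat M,\eta,\epsilon)$**

1. Let $x$ be a top unit eigenvector of $\hat M$. Set $l=\hat\lambda-3\eta/2$ and $\omega=2\eta$.
2. While $\omega>\epsilon$:
   - Set $\nu=l+\omega/2$, $\gamma=\omega/(36\eta)$ and $m=\lceil1/(20\gamma)\rceil$.
   - Set $\chi=1+\eta/(\max\{l,0\}+\omega)$ and $\tau=81(d\chi+2r\eta/\omega)$.
   - Call $\mathrm{Escape}(B,\gamma,m,\tau)$ with $B=\frac13P^{-1/2}(M-\nu I)P^{-1/2}-\gamma I$.
   - If it returns a nonzero $\bar z$, set $x=P^{-1/2}\bar z/\|P^{-1/2}\bar z\|$ and $l=\nu$.
   - Replace $\omega$ by $3\omega/4$.
3. Return $x$.

**Proposition 4.4.** *Let $\hat M$ be $\eta$-accurate. Each call to Escape satisfies (7), provided the earlier calls were successful. If all calls are successful, Algorithm 3 returns a unit vector with $x^\top Ax\le\epsilon$ and incurs regret*
$$O\Big(L^3\Big(\frac{d^2}\epsilon+\frac{dr\eta}{\epsilon^2}\Big)\Big).$$

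*Proof.* **Correctness.** We show that the algorithm maintains
$$l\le x^\top Mx\le\lambda_1\le l+\omega.\tag{9}$$
Initially $x^\top Px=\eta$. Proposition 4.1 then gives $x^\top Ax\le\eta$ and $|\hat\lambda-\lambda_1|\le\eta/4$, which imply (9).

If Escape returns a vector, (a) gives $x^\top Mx\ge\nu$ for the new $x$, so (9) persists. Suppose instead that it returns nothing. If $\lambda_1\ge\nu+\omega/4$, then testing $B$ on $P^{1/2}v$, for a top unit eigenvector $v$ of $M$, would give
$$\lambda_{\max}(B)\ge\frac13\cdot\frac{\omega/4}{3\eta/2}-\gamma=\gamma.$$
This contradicts (b). Hence $\lambda_1<l+3\omega/4$, and (9) again persists. At termination, it gives $x^\top Ax\le\epsilon$.

**Verification of (7).** By (9), $|\nu-\lambda_1|\le\omega/2\le\eta$. Also $\gamma\le1/18$, so $1/20\le m\gamma\le1$. From $\nu I-M\preceq A_\eta\preceq2P$, we get $B\succeq-I$. From $P\succeq\eta I$, we get $B\preceq5\gamma I-\tilde A/3$. Consequently, $(m-1)\lambda_{\max}(B)\le1/4$ and
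$$\tilde A\preceq15\gamma I+3B_-.\tag{10}$$
Adding $\omega P^{-1}\preceq36\gamma I$ gives $P^{-1/2}A_\omega P^{-1/2}\preceq51\gamma I+3B_-$. Therefore
$$\sum_i\min\{m,1/\mu_i^-\}\le54\operatorname{Tr}\big((51\gamma I+3B_-)^{-1}\big)\le54\operatorname{Tr}(PA_\omega^{-1})\le81\sum_i\frac{\Delta_i+\eta}{\Delta_i+\omega}.\tag{11}$$

Every ratio in the last sum is at most $2\eta/\omega$. If $r<d$, at least $d-r$ of the gaps equal $\lambda_1$. In that case $\lambda_1\ge0$, so (9) gives
$$\max\{l,0\}\le\lambda_1\le\max\{l,0\}+\omega.$$
The ratios belonging to these gaps are thus at most $\chi$. Hence (11) is at most $\tau$.

**Regret.** The same splitting of the gaps gives
$$\operatorname{Tr}\tilde A\le2\sum_i\frac{\Delta_i}{\Delta_i+\eta}\le2\Big(r+\frac d\chi\Big).$$
Since $1\le\chi\le3\eta/\omega$, it follows that
$$\tau\operatorname{Tr}\tilde A=O(d^2+dr\eta/\omega),\qquad\gamma\tau=O(d).$$
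By (10) and (c), every queried iterate satisfies $z_t^\top\tilde Az_t\le15\gamma+30L\sigma^2d$. We also have $\sigma^{-2}=O(\tau L)$ and $\gamma\eta=\omega/36$. Substituting into (8), one call costs
$$O\Big(\frac{L^3}\omega\big(\tau\operatorname{Tr}\tilde A+d\gamma\tau+d^2\big)\Big)=O\Big(L^3\Big(\frac{d^2}\omega+\frac{dr\eta}{\omega^2}\Big)\Big).$$
Summing over the geometric sequence of widths $\omega>\epsilon$ completes the proof. ∎

### 4.5 Regret Analysis

Define
$$\epsilon_*=\frac d{\sqrt T}+\min\Big\{\Big(\frac{dr}T\Big)^{1/3},\ \Big(\frac{d^{3/2}r}T\Big)^{1/2}\Big\},$$
so that $\Psi=T\min\{1,\epsilon_*\}$. If $\epsilon_*\ge1$, any algorithm suffices. Assume that $\epsilon_*<1$, which implies $T>d^2$.

Let $L=\lceil c_1\log T\rceil$ for a large universal constant $c_1$, and let $\epsilon=L^{3/2}\epsilon_*$. Let $\eta$ be the largest element of $\{4,2,1,\frac12,\dots\}$ that is at most $4\epsilon\sqrt d$. The full algorithm is as follows, interrupted at round $T$.

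1. Starting from the $4$-accurate matrix $\hat M=0$, apply Refine until the accuracy parameter reaches $\eta$.
2. Compute $x=\mathrm{Bisect}(\hat M,\eta,\epsilon)$.
3. Play $x$ in all remaining rounds.

Every call to Escape has $\tau/\gamma=O(T)$, which is at most $e^{L/4}$. At most $T$ calls begin within the horizon; for the analysis, let the last one finish. By Propositions 4.2–4.4 and a union bound over the first unsuccessful call, all calls succeed with probability at least $1-Te^{-L/2}\ge1-1/T$. The failure event contributes at most $2$ to the expected regret.

Suppose that all calls succeed. Each round has nonnegative regret, so interruption cannot increase the bounds above. The refinement costs form a geometric series, and the total regret is at most
$$\epsilon T+O(L^3)\Big(\frac{d^2}\epsilon+\frac{dr\eta}{\epsilon^2}+\mathbf 1\{\eta<4\}\frac{d^2r}\eta\Big).$$
If $\epsilon\sqrt d\ge1$, then $\eta=4$. Otherwise, $\eta\asymp\epsilon\sqrt d$. In both cases, the regret is at most $\epsilon T+O(L^3Q(\epsilon))$, where
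$$Q(\epsilon)=\frac{d^2}\epsilon+\min\Big\{\frac{dr}{\epsilon^2},\ \frac{d^{3/2}r}\epsilon\Big\}.$$
The definition of $\epsilon_*$ gives $Q(\epsilon_*)\le2T\epsilon_*$, and we have $Q(\epsilon)\le L^{-3/2}Q(\epsilon_*)$. The regret is therefore $O(L^{3/2}T\epsilon_*)$, as claimed. Apart from sampling, the algorithm uses only polynomially many matrix products and eigendecompositions.

For the bilinear problem, run this algorithm on
$$\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},$$
which has dimension $2d$, rank at most $2r$, and largest eigenvalue $\|M\|$. Write a requested query as $(px,qx')$, where $x,x'$ are unit vectors, $p,q\ge0$ and $p^2+q^2=1$. Play $(x,x')$ and multiply the response by $2pq\le1$. This produces the correct mean with $1$-subgaussian noise.

If $x^\top Mx'\ge0$, the true regret of the round is at most the simulated regret. Otherwise, the true regret is at most $2\|M\|$, and the simulated regret is at least $\|M\|$. The reduction thus loses only a constant factor, which proves Theorem 2.2. ∎

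## References

[1] W. Kotłowski and G. Neu. Bandit principal component analysis. COLT, 2019.

[2] T. Lattimore and B. Hao. Bandit phase retrieval. NeurIPS, 2021.

[3] K.-S. Jun, R. Willett, S. Wright and R. Nowak. Bilinear bandits with low-rank structure. ICML, 2019.

[4] B. Huang, K. Huang, S. Kakade, J. D. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.

[5] Y. Lu, A. Meisami and A. Tewari. Low-rank generalized linear bandit problems. AISTATS, 2021.

[6] K. Jang, K.-S. Jun, S.-Y. Yun and W. Kang. Improved regret bounds of bilinear bandits using action space analysis. ICML, 2021.

[7] Q. Yu, Y. Wang, B. Huang, Q. Lei and J. D. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. NeurIPS, 2023.

[8] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

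[9] N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. Operations Research, 2014.

[10] I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

[11] N. Rajaraman. The price of hidden curvature. Preprint, 2026 (cited from memory).

[12] M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.

[13] Z. Allen-Zhu and Y. Li. Neon2: finding local minima via first-order oracles. NeurIPS, 2018.

[14] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization, 1992.

[15] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics, 1982.

[16] D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electronic Communications in Probability, 2012.

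## A Proof of Proposition 3.1

The actions are functions of $y=(y_1,\dots,y_T)$. With respect to Haar measure times Lebesgue measure, the pair $(U,y)$ has density
$$p(U,y)=(2\pi)^{-T/2}\exp\Big(-\frac12\sum_t(y_t-a_t^\top\Lambda a_t')^2\Big).$$
For $i\le k$ and $j\le d-k$, multiply $U$ on the right by a rotation of the coordinates $i$ and $k+j$. Let $D_{ij}$ be the derivative in the rotation angle at zero, with $y$ held fixed. We orient the rotation so that every action $(a,b)$ satisfies
$$D_{ij}a=b_je_i,\qquad D_{ij}b=-a_ie_j.$$
Writing $c_j=Ce_j$, we obtain
$$D_{ij}C=e_ie_j^\top W-Se_ie_j^\top,\qquad D_{ij}S=e_ic_j^\top+c_je_i^\top,\qquad D_{ij}\log p=(\Lambda Y)_{ij}.$$

Let $\Phi=\Lambda^{-1}HC$. For each $y$, invariance of Haar measure gives $\int D_{ij}(\Phi_{ij}p)\,dU=0$. The matrix $\Phi$ and its derivatives are bounded, and $Y$ is integrable. We may therefore integrate over $y$ and sum over $i,j$ to get
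$$\mathbb E\sum_{i,j}D_{ij}\Phi_{ij}+\mathbb E\operatorname{Tr}(C^\top HY)=0.\tag{12}$$

In the first sum, differentiating $C$ contributes
$$\operatorname{Tr}(\Lambda^{-1}H)\operatorname{Tr}W-(d-k)\operatorname{Tr}(\Lambda^{-1}HS).$$
If $H=I$, there is no other term. If $H=(S+sI)^{-1}$, then $D_{ij}H=-H(D_{ij}S)H$, which contributes
$$-\operatorname{Tr}(\Lambda^{-1}H)\operatorname{Tr}(C^\top HC)-\operatorname{Tr}(C^\top H\Lambda^{-1}HC)\le0.$$
Substituting into (12) proves the proposition. ∎

## B Proof of Inequality (4)

We use the recursion of Lai and Wei [15]. Condition on $U$ and $\theta$. Let $S_t$ and $Y_t$ be the partial sums through round $t$, and let $H_t=(S_t+sI)^{-1}$. The matrix $H_t$ is determined before $w_t$ is drawn, and $H_t\preceq H_{t-1}$. Hence
$$\begin{aligned}\mathbb E\operatorname{Tr}(Y_t^\top H_tY_t)&=\mathbb E\operatorname{Tr}(Y_{t-1}^\top H_tY_{t-1})+\mathbb E\big\|H_t^{1/2}(a_t'b_t^\top+a_tb_t'^\top)\big\|_F^2\\&\le\mathbb E\operatorname{Tr}(Y_{t-1}^\top H_{t-1}Y_{t-1})+2\,\mathbb E\operatorname{Tr}\big(H_t(S_t-S_{t-1})\big).\end{aligned}$$
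By concavity of $\log\det$, the last trace is at most $\log\det(S_t+sI)-\log\det(S_{t-1}+sI)$. Summing over $t$ and using $\operatorname{Tr}S\le2T$, we obtain
$$\mathbb E\operatorname{Tr}(Y^\top HY)\le2\,\mathbb E\log\det(I+S/s)\le2k\log\Big(1+\frac{2T}{ks}\Big).\qquad∎$$

## C Proof of Proposition 4.2

Put $n_0=\lceil L/\gamma\rceil$ and $n=Ln_0$. If the routine stops early, continue its recursion to time $n$ with $\xi_t=0$. The vectors $\zeta_t=\xi_t+g_t$ are conditionally $\sqrt2\sigma$-subgaussian, and
$$z_t=\sum_{j=0}^{t-1}(I+B)^j\zeta_{t-j}.$$

We use the following result of [16]. If $\mathbb Ee^{\langle u,X\rangle}\le e^{u^\top\Sigma u/2}$ for all $u$, then with probability at least $1-e^{-L}$,
$$\|X\|^2\le\operatorname{Tr}\Sigma+2\sqrt{L\operatorname{Tr}(\Sigma^2)}+2L\|\Sigma\|\le5L\operatorname{Tr}\Sigma.$$
In particular, for deterministic matrices $K_j$, with probability at least $1-e^{-L}$,
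$$\Big\|\sum_jK_j\zeta_{t-j}\Big\|^2\le10L\sigma^2\sum_j\|K_j\|_F^2.\tag{13}$$

**Coefficient bounds.** Consider an eigendirection of $B$ with eigenvalue $\mu$, and let $\beta=1+\mu\ge0$. Set $p_j=\beta^j$ for $j\ge0$ and $p_j=0$ for $j<0$. In this direction, the coefficient of $\zeta_{t-j}$ is $p_j$ in $z_t$, and $\bar p_j=\frac1m\sum_{i=0}^{m-1}p_{j-i}$ in $\bar z_t$.

Suppose that $\mu<0$. Both sequences sum to $1/|\mu|$. Moreover, $p_j\le1$ and $\bar p_j\le\min\{1,1/(m|\mu|)\}$. Thus
$$|\mu|\sum_jp_j^2\le1,\qquad|\mu|\sum_j\bar p_j^2\le\frac1m\min\{m,1/|\mu|\}.$$
For $0\le i<m$, we also have
$$\sum_j(p_j-p_{j-i})^2=\frac{2(1-\beta^i)}{1-\beta^2}\le2\min\{m,1/|\mu|\}.$$
By convexity, the same bound holds for $\sum_j(p_j-\bar p_j)^2$. In this case, define $f(\mu)=1$.

Suppose that $\mu\ge0$. Define $f(\mu)=\frac1m\sum_{i=0}^{m-1}\beta^{-i}$. By (7), $f(\mu)\ge e^{-1/4}\ge3/4$. For $j\ge0$,
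$$f(\mu)p_j-\bar p_j=\frac1m\sum_{j<i<m}\beta^{j-i}.$$
This lies in $[0,1]$ and vanishes for $j\ge m-1$, so its squares sum to at most $m$.

**Claims (a) and (c).** Let $F=f(B)\succeq\frac34I$. Apply (13) with the coefficient bounds above. With probability at least $1-3ne^{-L}$, every $t\le n$ satisfies
$$z_t^\top B_-z_t\le10L\sigma^2d,\qquad\bar z_t^\top B_-\bar z_t\le\frac{10L\sigma^2\tau}m\le\frac\gamma4,\qquad\|Fz_t-\bar z_t\|^2\le20L\sigma^2\tau\le\frac1{16}.$$
The first inequality is (c). If $\|z_t\|>1$, the third gives $\|\bar z_t\|\ge1/2$. The second then gives $\bar z_t^\top B\bar z_t\ge-\gamma/4\ge-\gamma\|\bar z_t\|^2$, which proves (a).

**Claim (b).** Let $v$ be a top unit eigenvector of $B$, and let $\beta=1+\lambda_{\max}(B)\ge1+\gamma$. Given the past at time $t$, write
$$\langle v,z_{t+n_0}\rangle=\beta^{n_0}\langle v,z_t\rangle+G+X,$$
where $G$ collects the injected noises and $X$ collects the estimation errors. Then $G\sim\mathcal N(0,V)$ with $V=\sigma^2\sum_{j<n_0}\beta^{2j}$, and $X$ has conditional second moment at most $10^{-4}V$. Since $(1+\gamma)^{1/\gamma}\ge2$,
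$$V\ge\sigma^24^{L-1}\ge\frac{4^{L-1}e^{-L/4}}{320L}\ge100.$$
The conditional probability that $|\langle v,z_{t+n_0}\rangle|\le1$ is therefore at most
$$\mathbb P\big[|X|>\sqrt V/10\big]+\mathbb P\big[|\beta^{n_0}\langle v,z_t\rangle+G|\le\sqrt V/5\big]\le\frac1{100}+\frac{2}{5\sqrt{2\pi}}<\frac1e.$$
This step does not require $G$ and $X$ to be independent. Applying it to $L$ consecutive blocks shows that (b) fails with probability at most $e^{-L}$.

Finally, (7) implies $\tau\ge1$, so $n\le2L^2e^{L/4}$. The total failure probability is at most $(3n+1)e^{-L}\le e^{-L/2}$ for $L\ge50$. ∎

## D Proof of Theorem 2.3

Run $\mathrm{Bisect}(0,4,\epsilon)$, using $\tau=486\Gamma$ in every call. Since $\Delta_i+4\le6$ and $\omega>\epsilon$, the right-hand side of (11) is at most $486\operatorname{Tr}(A_\epsilon^{-1})\le\tau$. Hence the correctness argument and the verification of (7) in Proposition 4.4 still apply.

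There are $O(\log(2/\epsilon))$ calls, each with $\tau/\gamma=O(d/\epsilon^2)$. For a suitable $L=O(\log(d/(\epsilon\delta)))$, all of them succeed with probability at least $1-\delta$.

Here $P=4I$, so $\|q_\pm\|\le1$. Each scalar estimate in Section 4.1 therefore uses $O(\sigma^{-2})=O(\Gamma L)$ queries. A call makes $O(dL^2/\omega)$ such estimates. Summing over the widths $\omega>\epsilon$ gives $O(L^3d\Gamma/\epsilon)$ queries. ∎
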